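\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsfonts, amsmath, amssymb, amsthm}
\usepackage[left=2cm, right=2cm, top=3cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\M}{\mathsf{M}}
\newcommand{\DD}{\mathbf{D}}
\newcommand{\NN}{\mathbf{N}}
\newcommand{\cc}{\mathsf{c}}
\newcommand{\sn}{\mathsf{s}}
\newcommand{\al}{\alpha}
\newcommand{\om}{\omega}
\newcommand{\la}{\lambda}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}
\title{Minimal time of boundary controllability for a fourth order degenerate parabolic equation beyond the Hardy constant}
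\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the equation $u_t+\A^2u=0$ on $(0,L)$, where $\A$ is a second order degenerate operator whose singular potential exceeds the Hardy constant. We impose hinged conditions at the regular endpoint and an arbitrary pair of real self-adjoint conditions at the singular endpoint, one of which carries a control. The problem is well posed, and we compute its minimal time $T_0$ of null controllability in terms of Bessel functions of imaginary order. For every choice of these conditions, $T_0$ takes every value in $[0,\infty]$ as $L$ runs over any open interval. It vanishes outside a set of lengths of logarithmic Hausdorff dimension exactly $1/4$, yet it is infinite for Baire-generic $L$. The minimal time disappears when both conditions are controlled. For approximately controllable systems it also disappears at the Hardy constant and in the limit circle range below it. The proofs use the moment method, with an identity for the characteristic determinant in place of a gap condition.
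\end{abstract}

\section{Introduction and main results}
The purpose of this paper is to find out what happens to the boundary controllability of a fourth order degenerate parabolic equation when its potential exceeds the Hardy constant. Galo-Mendoza \cite{Galo} proved that $u_t+\A^2u=0$, with $\A$ as in (\ref{opA}) below, is null controllable in every time by one control at the singular endpoint, provided that the potential is strictly below that constant. This restriction comes from the second order theory \cite{Biccari,GL}, where it is natural. Above the constant, no self-adjoint realization of $\A$ is bounded below, positive solutions of the heat equation blow up instantaneously \cite{BG}, and the regularized equations cannot be stabilized uniformly from a region away from the singularity \cite{Erv}; see also \cite[Appendix A]{LL}. A square, however, is nonnegative whatever the potential. So the question makes sense for the fourth order equation, and we have not found it in the literature. We show that the Hardy constant is still a threshold, but of another kind: beyond it the equation remains well posed, and a single control may need a positive minimal time.

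For fourth order equations with regular coefficients, interior null controllability holds in every time under general boundary conditions \cite{ZR}. In the results of \cite{CGM} on the linear Kuramoto--Sivashinsky equation with one boundary control, it either holds in every time or fails. Positive minimal times are known for pointwise controls \cite{Dol} and for coupled systems, where they can be caused by condensation of eigenvalues \cite{AKBGT,BBM}. Here they arise for one equation with explicit coefficients and a boundary control, and no choice of real self-adjoint conditions at the singular endpoint avoids them.\\

Let $0\le\al<2$, $\beta\in\R$ and $L>0$. In the real space $L^2_\beta:=L^2((0,L);x^\beta dx)$ consider
\begin{equation}\label{opA}
\A u:=-(x^\al u_x)_x-\beta x^{\al-1}u_x-\frac{\mu}{x^{2-\al}}u .
\end{equation}
The Hardy constant is $\mu_*:=(1-\al-\beta)^2/4$. We set
\[
\kappa:=\frac{2-\al}{2},\qquad \nu:=\frac{\sqrt{\mu_*-\mu}}{\kappa},\qquad y:=\frac{x^\kappa}{\kappa},\qquad R:=\frac{L^\kappa}{\kappa}.
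\]
Throughout the paper $\mu>\mu_*-\kappa^2$, which is the range where $x=0$ is a limit circle endpoint. Thus $0\le\nu<1$ if $\mu\le\mu_*$, and $\nu=i\sigma$ with $\sigma>0$ if $\mu>\mu_*$. Put
\[
\cc(y):=\cosh(\nu\log y),\qquad \sn(y):=\nu^{-1}\sinh(\nu\log y)\qquad(\sn(y):=\log y\ \text{ if }\nu=0).
\]
As we recall in Section \ref{sec2}, if $u,\A u\in L^2_\beta$, there is a unique $\gamma_0u=(a_1,a_2)\in\R^2$ such that
\[
u(x)=x^{(1-\al-\beta)/2}\big(a_1\cc(y)+a_2\sn(y)+O(y)\big)\quad\text{as }x\to0^+.
\]
The boundary values for $\A^2$ are $\gamma u:=(\gamma_0u,\gamma_0\A u)\in\R^2\times\R^2$, and the boundary form is
\[
\Omega\big((a,b),(a',b')\big):=a\wedge b'+b\wedge a',\qquad a\wedge b:=a_1b_2-a_2b_1.
\]
We call a pair $\xi,\eta\in\R^4$ \emph{admissible} if $\xi,\eta$ are linearly independent and $\Omega(\xi,\eta)=0$. For such a pair we consider the system
\begin{equation}\label{problem}
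\left\{\begin{aligned}
u_t+\A^2u&=0&&\text{in }(0,L)\times(0,T),\\
\Omega(\gamma u,\eta)=f(t),\qquad \Omega(\gamma u,\xi)&=0&&\text{on }(0,T),\\
u(L,t)=\A u(L,t)&=0&&\text{on }(0,T),\\
u(x,0)&=u_0(x)&&\text{on }(0,L).
\end{aligned}\right.
\end{equation}
By the Glazman--Krein--Naimark theory \cite{Naimark}, admissible pairs describe all the real self-adjoint boundary conditions at $x=0$.

We say that the pair is \emph{factorized} if it spans $\R e\times\R e$ for some $e\in\R^2$. In that case the operator in (\ref{problem}) is the square of the realization of $\A$ given by $\gamma_0u\wedge e=0$, $u(L)=0$. For $0<\nu<1$ and $L=1$, the systems of \cite{Galo} correspond, up to the normalization of the control, to $\{\xi,\eta\}=\{(e,0),(0,e)\}$ with $e=(1,\nu)$.

The cost of null controllability and the minimal time are
\[
\K(T):=\sup_{\|u_0\|_{L^2_\beta}\le1}\inf\{\|f\|_{L^2(0,T)}:u(\cdot,T)=0\},\qquad T_0(L):=\inf\{T>0:\K(T)<\infty\},
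\]
with $\inf\emptyset=\infty$. By the closed graph theorem, $\K(T)<\infty$ if and only if every $u_0\in L^2_\beta$ can be driven to zero in time $T$. Approximate controllability means that the states reachable from zero are dense in the state space $\HH^{-1}$ of Section \ref{sec2}. Positive constants $c,C$ may depend on $\al,\beta,\mu,\xi,\eta,L$ and on a fixed upper bound for $T$.

\begin{theorem}\label{Teo1}
Let $\mu>\mu_*$ and let $(\xi,\eta)$ be admissible. There are a countable dense set $\mathcal C\subset(0,\infty)$ of critical lengths, a number $\theta\in\R$, a sequence $\om_n\sim e^{(n\pi-\theta)/\sigma}$ independent of $L$, and real numbers
\[
d_n=\sin(\om_nR-\pi/4)+O(1/\om_n),\qquad n\ge n_0(L),
\]
given by (\ref{dn}), for which the following hold.
\begin{enumerate}
\item \textbf{Existence of a control.} If $L\in\mathcal C$, system (\ref{problem}) is neither approximately nor null controllable in any time. If $L\notin\mathcal C$, it is approximately controllable in every time, and
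\begin{equation}\label{T0}
T_0(L)=\limsup_{n\to\infty}\frac{1}{\om_n^4}\log\frac1{|d_n|}.
\end{equation}
\item \textbf{Upper bound of the cost.} If $L\notin\mathcal C$, then
\[
\K(T)\le Ce^{CT^{-1/3}}\Big(1+\sup_{n\ge n_0}\frac{e^{C\om_n-T\om_n^4}}{|d_n|}\Big).
\]
\item \textbf{Lower bound of the cost.} If $L\notin\mathcal C$, then
\[
1+\K(T)\ge c\sup_{n\ge n_0}\frac{e^{-T\om_n^4}}{\om_n^{10}|d_n|},\qquad\text{and}\qquad \K(T)\ge e^{cT^{-1/3}}\ \text{ for small }T.
\]
\end{enumerate}
\end{theorem}

The second result describes the dependence on the length. The logarithmic dimension of a set is the infimum of the $s>0$ for which its Hausdorff measure with gauge $h_s(r):=(\log(1/r))^{-s}$ vanishes. A set of finite logarithmic dimension has Hausdorff dimension zero.

\begin{theorem}\label{Teo2}
Let $\mu>\mu_*$, let $(\xi,\eta)$ be admissible, and let $\mathcal I\subset(0,\infty)$ be a nonempty open interval.
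\begin{enumerate}
\item \textbf{Every minimal time occurs.} For each $\tau\in[0,\infty]$, the set $\{L\in\mathcal I\setminus\mathcal C:T_0(L)=\tau\}$ is uncountable. If $0<\tau<\infty$, its two subsets on which null controllability holds, respectively fails, at $T=\tau$ both have logarithmic dimension $1/4$.
\item \textbf{Size of the exceptional set.} The set $\{L\in\mathcal I:T_0(L)>0\}$ has logarithmic dimension $1/4$. The set $\{L\in\mathcal I\setminus\mathcal C:T_0(L)=\infty\}$ is residual in $\mathcal I$.
\item \textbf{Cost of fast controls.} For $L$ outside a set of Hausdorff dimension zero,
\begin{equation}\label{fast}
e^{cT^{-1/3}}\le\K(T)\le e^{CT^{-1/3}}\quad\text{for all small }T>0.
\end{equation}
For each $\varrho>1/3$ there is $L\in\mathcal I$ with $T_0(L)=0$ and $0<\limsup_{T\to0^+}T^\varrho\log\K(T)<\infty$.
\end{enumerate}
\end{theorem}

\begin{remark}
The simplest example is $u_t+(\partial_x^2+\mu x^{-2})^2u=0$ with $\mu>1/4$. For a factorized pair the mechanism is easy to describe. Besides its positive eigenvalues, the realization of $\A$ has negative ones, exponentially close to $-\om_n^2$; these are the classical bound states of \cite{Case}, see also \cite{DR}. Squaring folds them onto the positive ones, and $d_n$ vanishes when two of the squares coincide. The theorems show that changing the boundary conditions so that the operator is no longer a square does not remove the minimal time.
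\end{remark}

Theorem \ref{Teo3} complements these results. There is no minimal time if both conditions at $x=0$ are controlled, or if $\mu_*-\kappa^2<\mu\le\mu_*$ and the system is approximately controllable. If $\mu>\mu_*$ and the control is moved to the regular endpoint, finite positive minimal times occur for some lengths exactly when the pair is factorized.

The paper is organized as follows. Section \ref{sec2} deals with self-adjointness and weak solutions. In Section \ref{sec3} we build a biorthogonal family for the moment method of Fattorini and Russell \cite{FR}, without estimating any spectral gap. Theorems \ref{Teo1} and \ref{Teo2} are proved in Sections \ref{sec4} and \ref{sec5}, and Theorem \ref{Teo3} in Section \ref{sec6}. The appendix lists the facts on Bessel functions that we use.

\section{Functional setting and well-posedness}\label{sec2}
If $u(x)=x^{(1-\al-\beta)/2}v(y)$, then $\A u=x^{(1-\al-\beta)/2}\B v$ and $\|u\|^2_{L^2_\beta}=\kappa\|v\|^2$, where
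\[
\B v:=-\frac1y(yv')'+\frac{\nu^2}{y^2}v
\]
and $\|\cdot\|$ is the norm of $X:=L^2((0,R);y\,dy)$. From now on we work with $\B$ in $X$, complexified when needed. This changes the cost only by a constant factor.

The kernel of $\B$ consists of the functions $e_a:=a_1\cc+a_2\sn$, and $y(\cc\sn'-\cc'\sn)=1$. A right inverse of $\B$ is
\[
Vh(y):=\int_0^y\big(\cc(y)\sn(t)-\sn(y)\cc(t)\big)h(t)\,t\,dt=-\int_0^y\sn(y/t)h(t)\,t\,dt.
\]
Fix $m\in(\re\nu,1)$. Then $|e_a(y)|\le C|a|y^{-m}$ on $(0,R]$, and $|\sn(r)|\le(r^m-r^{-m})/(2m)$ for $r\ge1$. The Cauchy--Schwarz inequality gives $|Vh(y)|\le Cy\|h\|$. Moreover,
\[
\int_0^y\frac{(y/t)^m-(t/y)^m}{2m}\,t^{2j-m+1}dt=\frac{y^{2j+2-m}}{(2j+2)(2j+2-2m)},
\]
so by induction
\begin{equation}\label{iter}
|h(y)|\le y^{-m}\quad\Longrightarrow\quad|V^jh(y)|\le\frac{y^{2j-m}}{(1-m)^j(2j)!}.
\end{equation}

If $v,\B v\in X$, then $v=e_a+V\B v$ for a unique $a$, and $a=\gamma_0v$. Let $\mathcal D$ be the space of $v\in X\cap H^4_{\rm loc}(0,R]$ with $\B^2v\in X$. Each $v\in\mathcal D$ has the form
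\[
v=e_a+Ve_b+V^2\B^2v,\qquad\gamma v=(a,b),
\]
and in particular $\B v\in X$. At the right endpoint we write
\[
\DD(v):=\big(v(R),\B v(R)\big),\qquad\NN(v)=(N_1(v),N_2(v)):=R\big((\B v)'(R),v'(R)\big).
\]
Since $(a,b)\mapsto e_a+Ve_b$ is injective on a finite dimensional space, the representation above gives
\begin{equation}\label{trace}
|\gamma v|+|\NN(v)|\le C(\|v\|+\|\B^2v\|),\qquad v\in\mathcal D.
\end{equation}
The first formula for $V$ shows that $y(uv'-u'v)\to\gamma_0u\wedge\gamma_0v$ as $y\to0^+$ whenever $u,v,\B u,\B v\in X$. Hence, for real $u,v\in\mathcal D$,
\begin{equation}\label{green}
\langle\B^2u,v\rangle-\langle u,\B^2v\rangle=\DD(u)\cdot\NN(v)-\NN(u)\cdot\DD(v)-\Omega(\gamma u,\gamma v).
\end{equation}

For $\zeta=(a,b)$ and $\la\in\mathbb C$, the solution of $\B^2w=\la w$ with $\gamma w=\zeta$ is
\[
w_\zeta(\cdot,\la):=\sum_{j\ge0}\la^jV^{2j}(e_a+Ve_b).
\]
Series of this kind are the generating functions of the flatness approach \cite{MRR}. The function $w_\zeta$ does not depend on $R$, it is entire in $\la$, and (\ref{iter}) gives
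\begin{equation}\label{growth}
|w_\zeta(y,\la)|+|\B w_\zeta(y,\la)|\le C|\zeta|\,y^{-m}e^{C|\la|^{1/4}},\qquad0<y\le R.
\end{equation}
We define the characteristic matrix and determinant by
\[
\M(\la):=\begin{pmatrix}w_\xi(R,\la)&w_\eta(R,\la)\\ \B w_\xi(R,\la)&\B w_\eta(R,\la)\end{pmatrix},\qquad\Delta(\la):=\det\M(\la).
\]
Let $\Lambda:=\operatorname{span}\{\xi,\eta\}$. As $\Omega$ is nondegenerate and antisymmetric, $\Lambda$ is the common kernel of $\Omega(\cdot,\xi)$ and $\Omega(\cdot,\eta)$. Let $H$ be the restriction of $\B^2$ to
\[
D(H):=\{v\in\mathcal D:\gamma v\in\Lambda,\ \DD(v)=0\}.
\]
For $v\in D(H)$ we write $\gamma v=p(v)\xi+q(v)\eta$.

\begin{proposition}\label{bases}
The operator $H$ is self-adjoint and bounded below, and $X$ has a real orthonormal basis $(\Phi_k)_{k\ge1}$ with $H\Phi_k=\la_k\Phi_k$, $\la_1\le\la_2\le\cdots$. The eigenvalues are the zeros of $\Delta$, and
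\[
\sum_{k\ge1}(1+|\la_k|)^{-2}<\infty,\qquad|\la_k|\le Ck^4.
\]
\end{proposition}
\begin{proof}
By (\ref{green}), $H$ is symmetric. Its eigenfunctions are the nonzero combinations of $w_\xi,w_\eta$ on which $\DD$ vanishes. So its eigenvalues are the zeros of $\Delta$, and $\Delta(\pm i)\ne0$. For $h\in X$, the function $z=\sum_{j\ge0}(\pm i)^jV^{2j+2}h$ satisfies
\[
(\B^2\mp i)z=h,\qquad\gamma z=0,\qquad|z|+|\B z|\le C\|h\|y^{-m}.
\]
Adding a combination of $w_\xi(\cdot,\pm i)$ and $w_\eta(\cdot,\pm i)$, we get $v\in D(H)$ with $(H\mp i)v=h$ and $|v(y)|\le C\|h\|y^{-m}$. Since $y^{-m}\in X$, the operator $H$ is self-adjoint with Hilbert--Schmidt resolvent.

On the subspace $\{\gamma v=0\}$ of $D(H)$, which has codimension at most two, $\langle Hv,v\rangle=\|\B v\|^2\ge0$. So there are at most two negative eigenvalues. Finally, $\la_k\le Ck^4$ follows from the min-max principle, applied to $k$ rescaled bump functions with disjoint supports in $(R/2,R)$.
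\end{proof}

\subsection{Existence and uniqueness of solutions to system (\ref{problem})}
If $u$ is a smooth solution of $u_t+\B^2u=0$ and $v\in D(H)$, then (\ref{green}) gives
\[
\frac d{dt}\langle u,v\rangle+\langle u,Hv\rangle=\Omega(\gamma u,\eta)\,q(v)+\Omega(\gamma u,\xi)\,p(v)-\DD(u)\cdot\NN(v).
\]
Thus a control placed in one boundary condition, the other three being homogeneous, acts through a linear functional $\OO$ on $D(H)$. We treat three positions together, and attach to each a function $\E(\la)$, $\la\in\R$:
\begin{equation}\label{table}
\begin{array}{lll}
\Omega(\gamma u,\eta)=f:&\OO=q,&\E=\text{norm of the first column of }\M,\\
u(R,\cdot)=f:&\OO=-N_1,&\E=\text{norm of the second row of }\M,\\
\B u(R,\cdot)=f:&\OO=-N_2,&\E=\text{norm of the first row of }\M.
\end{array}
\end{equation}
The first line is system (\ref{problem}). Let $\HH^{-1}$ be the completion of $X$ for the norm $\big(\sum_k(1+|\la_k|)^{-1}\langle u,\Phi_k\rangle^2\big)^{1/2}$.

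\begin{definition}
Let $u_0\in X$ and $f\in L^2(0,T)$. A weak solution is a function $u\in L^2(0,T;X)\cap C([0,T];\HH^{-1})$ with $u(0)=u_0$ such that, for all $v\in D(H)$, in the sense of distributions,
\begin{equation}\label{weak}
\frac d{dt}\langle u,v\rangle+\langle u,Hv\rangle=f\,\OO v.
\end{equation}
If there is a second control $\Omega(\gamma u,\xi)=g$, the term $g\,p(v)$ is added on the right.
\end{definition}

\begin{proposition}\label{wp}
There is a unique weak solution, and $\|u\|_{L^2(0,T;X)}\le C(\|u_0\|+\|f\|_{L^2(0,T)})$. The same holds with two controls.
\end{proposition}
\begin{proof}
Taking $v=\Phi_k$ in (\ref{weak}) forces
\begin{equation}\label{modes}
\langle u(t),\Phi_k\rangle=e^{-\la_kt}\langle u_0,\Phi_k\rangle+\OO\Phi_k\int_0^te^{-\la_k(t-s)}f(s)\,ds.
\end{equation}
By (\ref{trace}), $\sum_k(\OO\Phi_k)^2(1+|\la_k|)^{-2}<\infty$. The integral in (\ref{modes}) is bounded by $C\|f\|_{L^2}(1+|\la_k|)^{-1}$ in $L^2(0,T)$, and by $C\|f\|_{L^2}(1+|\la_k|)^{-1/2}$ in $C([0,T])$. So the eigenfunction series converges in both spaces, and (\ref{weak}) extends to $D(H)$ by density. A second control is handled in the same way.
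\end{proof}

\section{The biorthogonal family and its multiplier}\label{sec3}
The size of a biorthogonal family depends on the spectral gaps, through $\Delta'(\la_k)$. The size of the control depends in addition on $\OO\Phi_k$. We estimate neither factor, because their product is given by an identity. Consider the column vectors
\[
\mathbf c_k:=\begin{pmatrix}p(\Phi_k)\\q(\Phi_k)\end{pmatrix},\qquad\mathbf n_k:=\begin{pmatrix}N_1(\Phi_k)\\N_2(\Phi_k)\end{pmatrix},\qquad\mathbf\Psi_k(\la):=\begin{pmatrix}\langle w_\xi(\cdot,\la),\Phi_k\rangle\\\langle w_\eta(\cdot,\la),\Phi_k\rangle\end{pmatrix}.
\]
Since $\Phi_j=p(\Phi_j)w_\xi(\cdot,\la_j)+q(\Phi_j)w_\eta(\cdot,\la_j)$, we have
\begin{equation}\label{orth}
\M(\la_j)\mathbf c_j=0,\qquad\mathbf\Psi_k(\la_j)^{T}\mathbf c_j=\delta_{jk}.
\end{equation}

\begin{lemma}\label{ident}
For every $k$, the adjugate matrix satisfies $\adj\M(\la_k)=\Delta'(\la_k)\,\mathbf c_k\mathbf n_k^{T}$. Consequently, in the three cases of (\ref{table}),
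\begin{equation}\label{key}
\E(\la_k)\le C(1+|\la_k|)\,|\Delta'(\la_k)\,\OO\Phi_k|.
\end{equation}
\end{lemma}
\begin{proof}
Formula (\ref{green}) with $u=w_\xi,w_\eta$ and $v=\Phi_k$ reads $\mathbf n_k^T\M(\la)=(\la-\la_k)\mathbf\Psi_k(\la)^T$. Multiply on the right by $\adj\M(\la)$, divide by $\la-\la_k$ and let $\la\to\la_k$. This gives
\[
\Delta'(\la_k)\mathbf n_k^T=\mathbf\Psi_k(\la_k)^T\adj\M(\la_k).
\]
The columns of $\adj\M(\la_k)$ are multiples of $\mathbf c_k$, because either $\M(\la_k)=0$ or $\mathbf c_k$ spans its kernel. Multiplying on the left by $\mathbf c_k$ and using (\ref{orth}) yields the identity.

In the three cases, $\E$ is the norm of the second row, the first column and the second column of $\adj\M$, respectively. Since $|\mathbf c_k|+|\mathbf n_k|\le C(1+|\la_k|)$ by (\ref{trace}), we obtain (\ref{key}).
\end{proof}

Our multiplier is the classical infinite convolution of box functions, see \cite[Theorem 1.3.5]{Hor}.

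\begin{lemma}\label{mult}
Let $A\ge1$, $T>0$ and $\la_*\in\R$. There is an entire function $Q$ with $Q(\la_*)=1$ and the following property. If $\Psi$ is entire, real on $\R$, and $|\Psi(z)|\le Ae^{A|z|^{1/4}}$, then there is a real $\psi\in L^2(0,T)$ with
\[
\int_0^T\psi(t)e^{-z(T-t)}dt=Q(z)\Psi(z),\qquad\|\psi\|_{L^2}\le\exp\big(C_A(1+T^{-1/3}+|\la_*|^{1/4})\big).
\]
\end{lemma}
\begin{proof}
Let $\epsilon:=\min\{T,(1+|\la_*|)^{-3/4}\}$, $B:=2e(A+1)^4$, $N:=\lceil(B/\epsilon)^{1/3}\rceil$ and $a_j:=Bj^{-4}$. Then $\sum_{j>N}a_j\le\epsilon$, so
\[
Q_0(z):=\prod_{j>N}\frac{1-e^{-a_jz}}{a_jz}
\]
is the Laplace transform of a probability measure on $[0,\epsilon]$. In particular $Q_0(\la_*)\ge e^{-\epsilon|\la_*|}\ge e^{-|\la_*|^{1/4}}$.

At $z=ix$, $x\in\R$, every factor has modulus at most $1$, and those with $j\le(A+1)|x|^{1/4}$ have modulus at most $1/e$. Hence
\[
|Q_0(ix)\Psi(ix)|\le Ae^{N+1}e^{-|x|^{1/4}}.
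\]
The function $e^{\epsilon z/2}Q_0(z)\Psi(z)$ has exponential type at most $\epsilon/2$. By the Paley--Wiener theorem, $Q_0\Psi$ is the Laplace transform of a real function supported in $[0,\epsilon]\subset[0,T]$, with $L^2$ norm at most $C_Ae^N$. It remains to take $Q:=Q_0/Q_0(\la_*)$ and reverse time.
\end{proof}

Suppose that $\E$ has no real zero. Then $\M(\la_k)\ne0$, so every eigenvalue is simple, and $\Delta'(\la_k)\OO\Phi_k\neq0$ by (\ref{key}). By (\ref{growth}) and the maximum principle on the disc $|z-\la_k|\le1$, the functions $\Delta(z)/(z-\la_k)$ satisfy the hypothesis of Lemma \ref{mult} with $A$ independent of $k$. Apply the lemma with $\la_*=\la_k$ and divide by $\Delta'(\la_k)\OO\Phi_k$. We obtain functions $\psi_k$ such that
\begin{equation}\label{bio}
\OO\Phi_j\int_0^T\psi_k(t)e^{-\la_j(T-t)}dt=\delta_{jk},\qquad\|\psi_k\|_{L^2}\le\frac{C\exp\big(CT^{-1/3}+C|\la_k|^{1/4}\big)}{\E(\la_k)}.
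\end{equation}

\section{Proof of Theorem \ref{Teo1}: Control at the left endpoint}\label{sec4}
We first reduce the problem to the behaviour of $\E$.

\begin{proposition}\label{reduce}
Let $\mu>\mu_*-\kappa^2$, and consider any of the three cases of (\ref{table}). If $\E$ has a real zero, the system is neither approximately nor null controllable in any time. Otherwise it is approximately controllable in every time, and
\begin{align}
\K(T)&\le Ce^{CT^{-1/3}}\Big(1+\sup_{\la\ge1}\frac{e^{C\la^{1/4}-\la T}}{\E(\la)}\Big),\label{up}\\
1+\K(T)&\ge c\sup_{\la\ge1}\frac{e^{-\la T}}{\la^2\E(\la)}.\label{low}
\end{align}
\end{proposition}

\subsection{Upper estimate of the cost}
Suppose that $\E$ has no real zero. By (\ref{modes}) and (\ref{bio}), the control $\psi_k$ drives $0$ to $\Phi_k$, which gives approximate controllability. Likewise
\[
f:=-\sum_{k\ge1}\langle u_0,\Phi_k\rangle e^{-\la_kT}\psi_k
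\]
drives $u_0$ to zero whenever the series converges in $L^2(0,T)$. By Proposition \ref{bases}, only finitely many $\la_k$ are smaller than $1$, and $\sum_ke^{-|\la_k|^{1/4}}<\infty$. So (\ref{up}) follows from (\ref{bio}) after increasing $C$ by one.

\subsection{Lower estimate of the cost}
We use a quantitative Fattorini--Hautus test, in the spirit of \cite{DM}. We claim that for each $\la\in\R$ there is $v\in D(H)$ with
\begin{equation}\label{quasi}
\OO v=0,\qquad\|(H-\la)v\|\le C(1+|\la|)\E(\la),\qquad1\le C(1+|\la|)\big(\|v\|+\E(\la)\big).
\end{equation}
If $\OO=q$, fix smooth functions $\chi_1,\chi_2$ vanishing near $0$, with $\DD(\chi_1)=(1,0)$ and $\DD(\chi_2)=(0,1)$. Take
\[
v:=w_\xi(\cdot,\la)-w_\xi(R,\la)\chi_1-\B w_\xi(R,\la)\chi_2 .
\]
Then $\DD(v)=0$ and $\gamma v=\xi$, so $v\in D(H)$ and $q(v)=0$. The second property in (\ref{quasi}) is clear, and the third follows from it and (\ref{trace}).

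If $\OO=-N_i$, put $j=3-i$. Let $z$ solve $\B^2z=\la z$ with $\DD(z)=0$, $N_i(z)=0$ and $N_j(z)=1$. By (\ref{green}), $(\Omega(\xi,\gamma z),\Omega(\eta,\gamma z))$ is the $j$-th row of $\M(\la)$. So we can subtract from $z$ a combination of two fixed elements of $\mathcal D$ vanishing near $R$, with coefficients $O(\E(\la))$, to get $v\in D(H)$. As $\NN(v)=\NN(z)$, the claim follows as before.

If $\E(\la)=0$, then $v$ is an eigenfunction with $\OO v=0$. By (\ref{weak}), $\langle u(T),v\rangle=e^{-\la T}\langle u_0,v\rangle$ for every control, so both controllability properties fail.

Now let $\la\ge1$ and $\K(T)<\infty$. Drive $u_0=v$ to zero with a control of norm at most $(1+\K(T))\|v\|$. Since $\OO v=0$, equation (\ref{weak}) and Proposition \ref{wp} give
\[
\|v\|^2=\int_0^Te^{\la t}\langle u(t),(H-\la)v\rangle\,dt\le Ce^{\la T}(1+\K(T))\,\|v\|\,\la\E(\la).
\]
Together with the last inequality of (\ref{quasi}), this proves (\ref{low}) and completes the proof of Proposition \ref{reduce}.

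The exponent $1/3$ in the next lemma is the usual one for fourth order equations, see \cite{Lissy}. We include a proof, since no gap condition is available and we need to allow two controls.

\begin{lemma}\label{small}
With one or two boundary controls, $\K(T)\ge e^{cT^{-1/3}}$ for small $T$.
\end{lemma}
\begin{proof}
Let $\OO$ be the vector formed by the one or two functionals. For $N\ge1$, choose a unit vector $v$ in the span of $\Phi_1,\dots,\Phi_{2N+1}$ with $\OO H^jv=0$ for $0\le j<N$. On this span $1+\|H\|\le\rho:=C_1N^4$. By (\ref{trace}) and Taylor's series,
\[
|\OO e^{-tH}v|\le C\rho\,e^{\rho T}(e\rho T/N)^N,\qquad0\le t\le T.
\]
If $f$ drives $v$ to zero, then (\ref{modes}) gives
\[
e^{-\rho T}\le\langle v,e^{-TH}v\rangle=-\int_0^Tf(t)\cdot\OO e^{-(T-t)H}v\,dt.
\]
Take $N:=\lfloor(e^3C_1T)^{-1/3}\rfloor$, so that $\rho T\le e^{-3}N$. Then $\|f\|_{L^2}\ge cN^{-4}e^{2(1-e^{-3})N}\ge e^N$ for small $T$.
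\end{proof}

\subsection{The resonant frequencies}
We return to system (\ref{problem}) and write $\xi=(a,b)$. Let $\phi_a(\cdot,\rho)$ be the solution of $\B\phi=\rho\phi$ with $\gamma_0\phi=a$. Comparing boundary values gives
\begin{equation}\label{split}
(\B\pm\rho)\,w_\xi(\cdot,\rho^2)=\phi_{b\pm\rho a}(\cdot,\pm\rho),\qquad\rho\in\mathbb C.
\end{equation}
So, with $F_\pm(\om):=\phi_{a\pm\om^{-2}b}(R,\pm\om^2)$, we have for $\om\ge1$
\begin{equation}\label{EF}
\begin{gathered}
\DD\big(w_\xi(\cdot,\om^4)\big)=\tfrac12\big(F_++F_-,\ \om^2(F_+-F_-)\big),\\
\tfrac12(|F_+|+|F_-|)\le\E(\om^4)\le\om^2(|F_+|+|F_-|).
\end{gathered}
\end{equation}

Now let $\nu=i\sigma$. The expansions that follow are for large $\om$, and they are locally uniform in $R$. With $a^+$ as in the appendix, (\ref{phi}) and (\ref{EJ}) give
\begin{equation}\label{Fpm}
\begin{gathered}
F_+=\re\big(A_+J_\nu(\om R)\big),\qquad F_-=\re\big(A_-I_\nu(\om R)\big),\\
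A_\pm:=2(a^+\pm\om^{-2}b^+)\,\Gamma(1+\nu)(2/\om)^{\nu}.
\end{gathered}
\end{equation}
Whether or not $a=0$, we have $c\om^{-2}\le|A_\pm|\le C$. We can write $A_\pm=\varepsilon_\pm\,i\,|A_\pm|e^{-i\vartheta_\pm}$, with constant signs $\varepsilon_\pm$ and
\[
\vartheta_\pm(\om)=\sigma\log\om+\theta+O(\om^{-2}),\qquad\vartheta_\pm'(\om)=\sigma/\om+O(\om^{-3}).
\]
Here $\theta$ is the same for both signs, and $\vartheta_\pm$ do not depend on $R$. Define $\om_n$ by $\vartheta_-(\om_n)=n\pi$, so that $\om_n\sim e^{(n\pi-\theta)/\sigma}$. With $\chi(t):=\arg I_\nu(t)$,
\begin{equation}\label{Fminus}
F_-=\varepsilon_-|A_-|\,|I_\nu(\om R)|\,\sin\big(\vartheta_-(\om)-\chi(\om R)\big).
\end{equation}
By (\ref{chi}) and the implicit function theorem, the large zeros of $F_-$ are smooth functions $\om_n^*(R)$ with
\begin{equation}\label{star}
|\om_n^*-\om_n|+|\partial_R\om_n^*|\le e^{-c\om_n}.
\end{equation}

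Next, $F_+=\varepsilon_+|A_+|(\pi\om R/2)^{-1/2}P$, where
\[
P(\om,R):=(\pi\om R/2)^{1/2}\re\big(ie^{-i\vartheta_+(\om)}J_\nu(\om R)\big).
\]
By (\ref{asymp}),
\[
P=\cosh\frac{\pi\sigma}2\,\sin\vartheta_+\cos\Big(\om R-\frac\pi4\Big)-\sinh\frac{\pi\sigma}2\,\cos\vartheta_+\sin\Big(\om R-\frac\pi4\Big)+O(1/\om).
\]
Moreover $\partial_\om P=O(1)$, and the $R$-derivative of the remainder is $O(1)$. We define
\begin{equation}\label{dn}
d_n(R):=\frac{(-1)^{n+1}}{\sinh(\pi\sigma/2)}\,P(\om_n^*(R),R).
\end{equation}
Since $\vartheta_+(\om_n^*)=n\pi+O(\om_n^{-2})$, we obtain from (\ref{star})
\begin{equation}\label{dnas}
d_n(R)=\sin(\om_nR-\pi/4)+O(1/\om_n),\qquad d_n'(R)=\om_n\cos(\om_nR-\pi/4)+O(1).
\end{equation}

\begin{lemma}\label{Ed}
For large $n$, $\E((\om_n^*)^4)\le C\om_n^2|d_n|$. For large $\om$,
\[
\E(\om^4)\ge\begin{cases}c\,\om^{-3}|d_n|&\text{if }|\om-\om_n^*|\le\om^{-3}\text{ for some }n,\\ c\,\om^{-3}&\text{otherwise.}\end{cases}
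\]
\end{lemma}
\begin{proof}
The first assertion follows from (\ref{EF}), because $F_-(\om_n^*)=0$. The phase in (\ref{Fminus}) has derivative asymptotic to $\sigma/\om$, and $|I_\nu(\om R)|$ grows exponentially. Hence for large $\om$
\[
|F_-(\om)|\ge\min\{1,\ \min_n|\om-\om_n^*|\}.
\]
This settles the second case. In the first case,
\[
|d_n|\le C\big(|P(\om,R)|+|\om-\om_n^*|\big)\le C\om^3\big(|F_+(\om)|+|F_-(\om)|\big),
\]
and (\ref{EF}) applies again.
\end{proof}

Let $\mathcal C$ be the set of lengths for which $\E$ has a real zero. It contains the lengths at which some $d_n$ vanishes, so it is dense by (\ref{dnas}).

Let $L\notin\mathcal C$. Then $\E$ is bounded below on compact sets. If $|\om-\om_n^*|\le\om^{-3}$, then $|\om^4-\om_n^4|\le C$. Also
\begin{equation}\label{leg}
\sup_{\om>0}(C\om-T\om^4)\le C'T^{-1/3}.
\end{equation}
Inserting Lemma \ref{Ed} in Proposition \ref{reduce}, and recalling Lemma \ref{small}, we obtain the bounds in items 2 and 3 of Theorem \ref{Teo1}. They show that $\K(T)$ is finite when $T$ is larger than the right side of (\ref{T0}), and infinite when $T$ is smaller. It only remains to prove that $\mathcal C$ is countable.

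\subsection{The critical lengths}
\begin{lemma}
If $\mu>\mu_*$, then $\mathcal C$ is countable.
\end{lemma}
\begin{proof}
Suppose not. For each critical $R$ choose a real zero $\la=\rho^2$ of $\E$, with $\rho$ real or imaginary, and put $t:=\rho R^2$. A fixed $\la$ accounts for countably many $R$, since $w_\xi(\cdot,\la)$ is analytic and not identically zero. So we may discard $\la=0$, and the $\la$ for which $b\pm\rho a=0$.

With the notation of the appendix, let
\[
g:=\frac{E_\nu}{E_{-\nu}},\qquad h(\rho):=-\frac{b^-+\rho a^-}{b^++\rho a^+}.
\]
The function $h$ is a M\"obius transformation if $a\wedge b\ne0$, and a constant otherwise. In both cases $|h(0)|=1$. By (\ref{split}) and (\ref{phi}), we have in the Riemann sphere
\begin{equation}\label{two}
R^{2\nu}g(t)=h(\rho),\qquad R^{2\nu}g(-t)=h(-\rho).
\end{equation}
A fixed $t$ also accounts for countably many $R$. Indeed, the analytic relation $R^{2i\sigma}g(t)=h(t/R^2)$ is not an identity in $R$, since only its right side tends to a number of modulus one as $R\to\infty$. So we may discard the $t$ with $g(\pm t)\in\{0,\infty\}$. Uncountably many values of $t$ remain, and they satisfy
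\begin{equation}\label{curve}
\frac{g(t)}{g(-t)}=\frac{h(\rho)}{h(-\rho)}.
\end{equation}
By (\ref{cross}), the function $g$ is not even, but $g(t_0)=g(-t_0)$ for some $t_0>0$. The first fact rules out a constant $h$.

So $h$ is injective, and the right side of (\ref{curve}) is a nonconstant rational function of $\rho$ of degree at most two. Thus (\ref{curve}) defines $\rho$ as a meromorphic function on one or two connected Riemann surfaces, each a branched covering of the whole $t$-plane. One of them, $S$, contains uncountably many of our points. Consider on $S$ the meromorphic functions
\[
U:=\frac t\rho,\qquad Y:=\frac{h(\rho)}{g(t)}=\frac{h(-\rho)}{g(-t)}.
\]
At our points $U=R^2$ and $Y=U^{i\sigma}$. One of these points is an accumulation point of the others, so $Y=U^{i\sigma}$ near it. Therefore
\[
\frac{dY}Y=i\sigma\frac{dU}U\quad\text{on }S.
\]
The residues of $dY/Y$ and $dU/U$ are integers, and $i\sigma$ is not real. Hence neither $U$ nor $Y$ has a zero or a pole. At a point of $S$ above $t_0$ we then have
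\[
h(\rho)=Yg(t_0)=Yg(-t_0)=h(-\rho),
\]
so $\rho\in\{0,\infty\}$. This contradicts the fact that $U=t_0/\rho$ is finite and nonzero.
\end{proof}

\section{Proof of Theorem \ref{Teo2}: Dependence on the length}\label{sec5}
The map $L\mapsto R$ is a diffeomorphism of $(0,\infty)$, and logarithmic dimension is stable under countable unions. So we may let $R$ range over a compact interval $\mathcal I$ with nonempty interior. By (\ref{dnas}), the following hold for large $n$.
\begin{enumerate}
\item[(a)] $|d_n'|\le2\om_n$, and every closed subinterval of length $2\pi/\om_n$ contains a zero of $d_n$.
\item[(b)] For $0<\epsilon\le1/4$, the set $\{|d_n|\le\epsilon\}$ is covered by $C\om_n$ intervals of length $4\epsilon/\om_n$.
\end{enumerate}
For (b), note that the set lies in $\{|\sin(\om_nR-\pi/4)|\le1/2\}$, where $|d_n'|\ge\om_n/2$.

The next lemma is a Cantor construction of the type used in metric Diophantine approximation, see \cite[Chapters 4 and 10]{Fal}. The ratio $\om_{n+1}/\om_n\to e^{\pi/\sigma}$ may be close to $1$, so we treat many indices at each step.

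\begin{lemma}\label{cantor}
Let $\ell_n>0$ for large $n$, with $\liminf\ell_{n+1}/\ell_n>1$. Then
\[
\mathcal S:=\{R\in\mathcal I:1\le\liminf_{n\to\infty}e^{\ell_n}|d_n(R)|\le2\}
\]
is uncountable. If $\ell_n=O(\om_n^4)$, its logarithmic dimension is at least $1/4$.
\end{lemma}
\begin{proof}
Put $r_N:=e^{-\ell_N}/(2\om_N)$ and $B_N:=\bigcup_{n>N}\{|d_n|\le2e^{-\ell_n}\}$. The differences $\ell_{n+1}-\ell_n$ grow at least geometrically, while $\log\om_n=O(n)$. So (b) gives, for large $N$,
\[
|B_N|\le C\sum_{n>N}e^{-\ell_n}\le r_N/4.
\]
Let $Z\subset\mathcal I$ be a closed interval of length $r_N$, let $M>N$ be large, and set
\[
G:=\min_{N<n\le M}e^{\ell_n}|d_n|.
\]
By (a), $G$ is Lipschitz with constant $1/r_M$. Place in $Z$ consecutive closed cells of length $2\pi/\om_M$. There are $\lfloor r_N\om_M/2\pi\rfloor$ of them, and at most $r_N\om_M/8\pi$ are contained in $B_N$. In each of the others, $G$ takes a value larger than $2$ and, by (a), the value $0$. So each of them contains a closed interval of length $r_M$ on which $1\le G\le2$. Using every second such cell, we select $\lceil r_N\om_M/8\pi\rceil\ge2$ of these intervals, at mutual distance at least $2\pi/\om_M$.

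Start with one interval of length $r_{N_0}$, and iterate along a rapidly increasing sequence $N_0<N_1<\cdots$. We obtain a Cantor set. At each of its points, $e^{\ell_n}|d_n|\ge1$ for all $n>N_0$, and $e^{\ell_n}|d_n|\le2$ for some $n$ in each range $(N_{j-1},N_j]$. So the Cantor set lies in $\mathcal S$.

Now let $\ell_n=O(\om_n^4)$ and $0<s<1/4$. Let $\mathfrak m$ be the probability measure that gives the same mass $m_j$ to all the intervals of generation $j$. Then
\[
m_j\le\frac{8\pi m_{j-1}}{r_{N_{j-1}}\om_{N_j}}.
\]
Since $h_s(r_M)\ge c\,\om_M^{-4s}$ and $4s<1$, we can choose $N_j$ so large that $m_j\le h_s(r_{N_j})$ for $j\ge1$. Consider a set $W$ of diameter $r\in[r_{N_j},r_{N_{j-1}})$, with $j\ge2$. It meets at most $1+r\om_{N_j}$ intervals of generation $j$. For small $r$, the function $h_s(r)$ is increasing and $h_s(r)/r$ is decreasing. Hence
\[
\mathfrak m(W)\le m_j+8\pi m_{j-1}\frac r{r_{N_{j-1}}}\le(1+8\pi)h_s(r).
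\]
Summing over any fine cover of $\mathcal S$ shows that its $h_s$-Hausdorff measure is positive.
\end{proof}

Since $\mathcal C$ is countable, removing it affects none of the properties considered below.

\medskip\noindent\emph{Upper bounds on the dimension.} For $\epsilon,p>0$, let $\mathcal S_{\epsilon,p}$ be the set where $|d_n|\le e^{-\epsilon\om_n^p}$ for infinitely many $n$. By (b), its $h_s$-Hausdorff measure vanishes as soon as $\sum_n\om_n\cdot\om_n^{-ps}<\infty$. So its logarithmic dimension is at most $1/p$. By (\ref{T0}), the set $\{T_0>0\}$ is contained in $\mathcal C\cup\bigcup_{k\ge1}\mathcal S_{1/k,4}$, and therefore has logarithmic dimension at most $1/4$. In particular $T_0=0$ almost everywhere. Outside $\mathcal C\cup\mathcal S_{1,1}$, Theorem \ref{Teo1} and (\ref{leg}) give (\ref{fast}).

\medskip\noindent\emph{Infinite minimal time.} By (a), for every large $N$ the set $\bigcup_{n\ge N}\{|d_n|<e^{-n\om_n^4}\}$ is open and dense in $\mathcal I$. The intersection of these sets is residual, and $T_0=\infty$ on it.

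\medskip\noindent\emph{Finite positive minimal time.} Let $0<\tau<\infty$, and apply Lemma \ref{cantor} with $\ell_n=\tau\om_n^4\mp\om_n^2$. For both signs, $T_0=\tau$ on $\mathcal S\setminus\mathcal C$. With the minus sign, the upper bound in Theorem \ref{Teo1} is finite at $T=\tau$. With the plus sign, the lower bound is infinite at $T=\tau$. This completes items 1 and 2.

\medskip\noindent\emph{Other rates.} Let $\varrho>1/3$ and $p:=4\varrho/(1+\varrho)\in(1,4)$. Apply Lemma \ref{cantor} with $\ell_n=\om_n^p$, and take a noncritical point of $\mathcal S$. Then $T_0=0$, and for small $T$
\[
\log\K(T)\le CT^{-1/3}+\sup_{\om>0}(2\om^p-T\om^4)\le CT^{-\varrho}.
\]
For infinitely many $n$ we have $|d_n|\le3e^{-\om_n^p}$. At the corresponding times $T_n:=\om_n^{p-4}/2$, the lower bound gives $\log\K(T_n)\ge\om_n^p/3\ge cT_n^{-\varrho}$ for large $n$. This completes item 3. \hfill$\square$

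\section{Comments about the case $\mu\le\mu_*$ and other controls}\label{sec6}
The last theorem shows which hypotheses are responsible for the minimal time. Its first item also covers the value $\mu=\mu_*$, which is excluded in \cite{Galo}. Note that (\ref{fast}) implies null controllability in every time.

\begin{theorem}\label{Teo3}
Let $(\xi,\eta)$ be admissible and $L>0$.
\begin{enumerate}
\item \textbf{At and below the Hardy constant.} Let $\mu_*-\kappa^2<\mu\le\mu_*$. If system (\ref{problem}) is approximately controllable, then (\ref{fast}) holds. This is the case for every $L$ when $\{\xi,\eta\}=\{(e,0),(0,e)\}$ with $e=(1,\nu)$.
\item \textbf{Two controls.} Let $\mu>\mu_*-\kappa^2$. If the condition $\Omega(\gamma u,\xi)=0$ in (\ref{problem}) is replaced by a second control, then (\ref{fast}) holds.
\item \textbf{Control at the right endpoint.} Let $\mu>\mu_*$. Suppose that both conditions at $x=0$ are homogeneous, and that one of $u(L,\cdot)$, $\A u(L,\cdot)$ is controlled while the other is zero. If the pair is factorized, Theorems \ref{Teo1} and \ref{Teo2} hold for this system. If it is not, approximate controllability implies (\ref{fast}).
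\end{enumerate}
\end{theorem}
\begin{proof}
The lower bound in (\ref{fast}) is Lemma \ref{small}. For an approximately controllable system with one control, (\ref{up}) and (\ref{leg}) give the upper bound as soon as $\E(\la)\to\infty$ when $\la\to+\infty$.

\medskip\noindent\emph{Item 1.} By (\ref{phi}), (\ref{EJ}) and (\ref{conn}) if $\nu>0$, and by (\ref{zero}) if $\nu=0$,
\[
F_-(\om)=A(\om)I_\nu(\om R)+O(\om)K_\nu(\om R).
\]
For $0<\nu<1$, the coefficient $A$ is a nontrivial linear combination of the distinct powers $\om^{\pm\nu}$ and $\om^{-2\pm\nu}$. For $\nu=0$, it is a nontrivial linear combination of $1$, $\log\om$, $\om^{-2}$ and $\om^{-2}\log\om$. In both cases $|A(\om)|\ge c\om^{-3}$ for large $\om$. By (\ref{asymp}) and (\ref{EF}), $\E(\la)\to\infty$.

For $e=(1,\nu)$ we have $\phi_e(y,\rho)=y^\nu E_\nu(\rho y^2)$. By (\ref{split}), a zero $\rho^2\ne0$ of $\E$ would give $E_\nu(\rho R^2)=E_\nu(-\rho R^2)=0$. This is impossible, since the zeros of $E_\nu$ are positive. Also $\E(0)\ne0$, since one of $w_\xi(\cdot,0)$ and $\B w_\xi(\cdot,0)$ equals $y^\nu$.

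\medskip\noindent\emph{Item 2.} By (\ref{growth}), Lemma \ref{mult} applies to both components of $\mathbf\Psi_k$, with $\la_*=\la_k$ and $A$ independent of $k$. By (\ref{orth}), the resulting pair $(g_k,f_k)$ drives $0$ to $\Phi_k$. Its norm is at most $C\exp(CT^{-1/3}+C|\la_k|^{1/4})$. Summing as in the proof of (\ref{up}), and using (\ref{leg}), we get the upper bound in (\ref{fast}).

\medskip\noindent\emph{Item 3.} The system depends only on $\Lambda$. If the pair is factorized, we may take $\xi=(e,0)$ and $\eta=(0,e)$. Then $\B w_\xi=\la w_\eta$ and $\B w_\eta=w_\xi$. So the second row of $\M$ has the norm of the first column, and the first row has the norm of the second column. Thus $\E$ coincides with the function attached to system (\ref{problem}) for the pair $(\xi,\eta)$ or for the pair $(\eta,\xi)$. Theorems \ref{Teo1} and \ref{Teo2} were deduced from Proposition \ref{reduce}, Lemma \ref{small} and the properties of this function, so they hold unchanged.

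Now suppose that the pair is not factorized, and write $\xi=(a,b)$, $\eta=(\tilde a,\tilde b)$. Since $\Omega(\xi,\eta)=0$,
\[
(a-\om^{-2}b)\wedge(\tilde a-\om^{-2}\tilde b)=a\wedge\tilde a+\om^{-4}\,b\wedge\tilde b .
\]
If both coefficients vanished, $\Lambda$ would be a product of two lines, and $\Omega(\xi,\eta)=0$ would force these lines to coincide. So this determinant has modulus at least $c\om^{-4}$ for large $\om$.

Let $\tilde F_\pm$ be defined as $F_\pm$, with $\eta$ in place of $\xi$. By (\ref{Fpm}), the linear form $e\mapsto\phi_e(R,-\om^2)$ on $\R^2$ has norm at least $c|I_\nu(\om R)|$. Hence
\[
|F_-|+|\tilde F_-|\ge c\,\om^{-4}|I_\nu(\om R)|,
\]
whereas $F_+$ and $\tilde F_+$ are bounded. By (\ref{EF}), the norms of both rows of $\M(\om^4)$ tend to infinity.
\end{proof}

\appendix
\section{Bessel functions}
We refer to \cite{Watson} for the classical facts used here. Let
\[
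E_\nu(t):=\sum_{j\ge0}\frac{(-t/4)^j}{j!\,(1+\nu)(2+\nu)\cdots(j+\nu)}.
\]
For $\nu\ne0$, put $a^\pm:=(a_1\pm a_2/\nu)/2$, so that $e_a=a^+y^\nu+a^-y^{-\nu}$. Then
\begin{equation}\label{phi}
\phi_a(y,\rho)=a^+y^\nu E_\nu(\rho y^2)+a^-y^{-\nu}E_{-\nu}(\rho y^2).
\end{equation}
If $\nu=i\sigma$ and $a,\rho$ are real, the two terms are complex conjugates. The functions $E_\nu$ and $E_{-\nu}$ have no common zero, since $y^{\pm\nu}E_{\pm\nu}(\rho y^2)$ are independent solutions of a second order equation. For $s>0$,
\begin{equation}\label{EJ}
E_\nu(s^2)=\Gamma(1+\nu)(2/s)^\nu J_\nu(s),\qquad E_\nu(-s^2)=\Gamma(1+\nu)(2/s)^\nu I_\nu(s).
\end{equation}
For real $\nu\ge0$, all the zeros of $E_\nu$ are positive. The modified Bessel functions satisfy
\begin{equation}\label{conn}
I_{-\nu}=I_\nu+\frac2\pi\sin(\nu\pi)K_\nu.
\end{equation}
For $\nu=0$, with $\gamma_E$ the Euler constant,
\begin{equation}\label{zero}
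\phi_a(y,-\om^2)=\big(a_1-a_2(\log(\om/2)+\gamma_E)\big)I_0(\om y)-a_2K_0(\om y).
\end{equation}

For fixed complex $\nu$, as $s\to+\infty$,
\begin{equation}\label{asymp}
\begin{gathered}
(\pi s/2)^{1/2}J_\nu(s)=\cos\Big(s-\frac{\nu\pi}2-\frac\pi4\Big)+O(1/s),\\
I_\nu(s)=\frac{e^s}{\sqrt{2\pi s}}\big(1+O(1/s)\big),\qquad K_\nu(s)=\sqrt{\frac\pi{2s}}\,e^{-s}\big(1+O(1/s)\big).
\end{gathered}
\end{equation}
These expansions hold uniformly for $|\im s|\le1$. By Cauchy's formula, the derivatives of the remainders are also $O(1/s)$.

Let $\nu=i\sigma$. By (\ref{conn}), $\im I_\nu=-\pi^{-1}\sinh(\pi\sigma)K_\nu$ on $(0,\infty)$. So the principal argument $\chi:=\arg I_\nu$ satisfies
\begin{equation}\label{chi}
|\chi(s)|+|\chi'(s)|=O(e^{-2s}).
\end{equation}
Finally, (\ref{EJ}) and (\ref{asymp}) give
\begin{equation}\label{cross}
\begin{aligned}
E_\nu(s^2)E_{-\nu}(-s^2)-E_\nu(-s^2)E_{-\nu}(s^2)&=2i|\Gamma(1+\nu)|^2\im\big(J_\nu(s)\overline{I_\nu(s)}\big)\\
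&=2i|\Gamma(1+\nu)|^2\,\frac{e^s}{\pi s}\Big(\sinh\frac{\pi\sigma}2\,\sin\Big(s-\frac\pi4\Big)+O(1/s)\Big).
\end{aligned}
\end{equation}
This function is not identically zero. Being purely imaginary, it has arbitrarily large positive zeros.

\end{document}
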